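# On Convergence of the Undamped Convex Minorant Algorithm from a Likelihood Region of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Summary

The convex minorant algorithm, run with unit steps and no line search, is shown to converge to the nonparametric maximum likelihood estimator from every initial value whose loglikelihood is within $1/100$ of the maximum. This holds for every interval censored sample, whatever its size, and it is false with $1/10$ in place of $1/100$. The convergence is geometric. For an arbitrary initial value with finite loglikelihood, we bound the number of damped steps after which damping can be dropped for good.

## 1 Introduction

The nonparametric maximum likelihood estimator (NPMLE) of a distribution under interval censoring must in general be computed iteratively. Turnbull (1976) used the EM algorithm. The convex minorant (CM) algorithm is due to Groeneboom; see Groeneboom and Wellner (1992). Aragón and Eberly (1991, Theorem 4) proved that it converges from a sufficiently small neighborhood of the NPMLE, once the problem has been reduced so that the maximum is an interior point. Their neighborhood depends on the data and is not quantified. They also gave examples in which the algorithm fails, and proposed damping. Jongbloed (1998) proved global convergence with a line search, and Wellner and Zhan (1997) did so for a hybrid with EM.

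Later work in optimization covers this likelihood as a special case. Tran-Dinh, Kyrillidis and Cevher (2015) gave explicit steplengths for variable metric methods, with local linear convergence for diagonal metrics under additional conditions. Zhao (2023) proved global linear convergence of a Frank–Wolfe method, at a rate involving a geometric constant of the problem. For Newton's method with the full Hessian, regions of convergence of universal size are classical (Nesterov and Nemirovskii, 1994). We know of no such result for the undamped CM algorithm, which uses only the diagonal of the Hessian.

The problem is as follows. Each of $n$ failure times is known only to lie in an interval. Let $y_1\le\dots\le y_m$ be the values of the distribution function at the ordered endpoints, and put $y_0=0$, $y_{m+1}=1$. An observed interval is a pair $e=(i,j)$ with $0\le i<j\le m+1$, left and right censoring being the cases $i=0$ and $j=m+1$. If $e$ is observed $w_e$ times, the loglikelihood is

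$$
\phi(y)=\sum_e w_e\ln \ell_e(y),\qquad \ell_e(y)=y_j-y_i, \tag{1}
$$

to be maximized over $S=\{y\in\mathbb R^m:0\le y_1\le\dots\le y_m\le1\}$. We assume only that the $w_e$ are real numbers with $w_e\ge1$ and $\sum w_e=n$, and that each of $1,\dots,m$ is an endpoint of some $e$. Unmarked sums run over $e=(i,j)$, and the subscript $e$ is usually omitted. Put

$$
\Omega=\{y\in S:\phi(y)>-\infty\},\qquad G(y)=\max_S\phi-\phi(y).
$$

Our main result, Theorem 7, is that the undamped iterates satisfy

$$
G(y^{(k)})\le 4e^{-ck/n^2}G(y^{(0)})\quad\text{for all }k,\qquad\text{provided } G(y^{(0)})\le \tfrac1{100},
$$

where $c>0$ is an absolute constant. The maximum may lie on the boundary of $S$, and no reduction or nondegeneracy condition is needed.

The difficulty is that the unit step has no uniform margin of stability. The linearized iteration can have the eigenvalue $-(n-1)/(n+1)$, and a step can lower the likelihood even when $G$ is arbitrarily small. We construct a corrected version of $G$ which does decrease. It also yields a criterion valid at any distance from the maximum: iterates that stay in $\Omega$ converge to the NPMLE if and only if, from some point on, no $\ell_e$ changes by more than a factor $3/2$ in one step.

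Section 2 sets up the algorithm. Section 3 proves an inequality that replaces the reductions. Section 4 contains the convergence theorems and examples showing their limits. Section 5 treats arbitrary initial values in $\Omega$ by damping. From the uniform initial value, $O(n^2\ln(2n/\varepsilon))$ iterations then suffice to reach $G\le\varepsilon$. One elementary inequality is proved in the appendix.

## 2 Convex Minorant Algorithm

For $y\in\Omega$ let $g=g(y)$ be the gradient of $\phi$, and let $D=D(y)$ be the diagonal matrix with entries $D_q=-\partial^2\phi/\partial y_q^2>0$. A displacement $v\in\mathbb R^m$ is always extended by $v_0=v_{m+1}=0$. Then

$$
\langle g,v\rangle=\sum w\,\frac{v_j-v_i}{\ell},\qquad
\|v\|_y^2:=\langle Dv,v\rangle=\sum w\,\frac{v_i^2+v_j^2}{\ell^2}.
$$

One CM step forms the points $\big(\sum_{q\le l}D_q,\ \sum_{q\le l}(D_qy_q+g_q)\big)$, $l=0,\dots,m$, takes the left slopes of their greatest convex minorant, and truncates them to $[0,1]$. The result $T(y)$ is the point of $S$ nearest to $y+D^{-1}g$ in the norm $\|\cdot\|_y$ (see Robertson, Wright and Dykstra, 1988, Chapter 1). The undamped algorithm is

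$$
y^{(k+1)}=T(y^{(k)}). \tag{2}
$$

It breaks down if an iterate leaves $\Omega$. The map $T$ is continuous on $\Omega$, being the unique minimizer of a jointly continuous function over a compact set.

Write $\delta=T(y)-y$ and $\mu=g-D\delta$. The projection is characterized by

$$
\langle\mu,z-T(y)\rangle\le0\qquad(z\in S). \tag{3}
$$

In particular, the fixed points of $T$ are the maximizers of $\phi$. Let $p_l(z)=z_l-z_{l-1}$ for $l=1,\dots,m+1$. By the Kuhn–Tucker conditions there are multipliers $\nu_l\ge0$ with $\nu_lp_l(T(y))=0$ and $\mu_q=\nu_{q+1}-\nu_q$. Summation by parts gives

$$
\langle\mu,T(y)-z\rangle=\sum_l\nu_lp_l(z)\qquad(z\in S). \tag{4}
$$

We describe the step on each interval by its relative stretch and relative shift,

$$
\sigma_e=\frac{\delta_j-\delta_i}{\ell_e},\qquad \tau_e=\frac{\delta_j+\delta_i}{\ell_e}.
$$

Thus $\ell_e(T(y))=(1+\sigma_e)\ell_e(y)$. Taking $z=y$ in (3) gives

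$$
\sum w\sigma=\langle g,\delta\rangle\ \ge\ \|\delta\|_y^2=\tfrac12\sum w(\sigma^2+\tau^2). \tag{5}
$$

Call $y\in\Omega$ **moderate** if $-1/3\le\sigma_e\le1/2$ for all $e$, that is, if the step from $y$ multiplies each $\ell_e$ by a number in $[2/3,3/2]$. In that case $T(y)\in\Omega$.

## 3 Reductions

Aragón and Eberly merge variables until the maximum is interior, and then use irreducibility of the blocks of the Hessian. Some of these reductions depend on the unknown solution. We make none. Their reduced functions are again of the form (1), so our results apply to those as well.

In place of irreducibility we read the Kuhn–Tucker conditions as a flow from $0$ to $m+1$. Bounding a quadratic form by means of paths and flows is a familiar idea for Markov chains (Diaconis and Stroock, 1991; Sinclair, 1992).

**Lemma 1** *Let $y\in\Omega$ satisfy $32n\|\delta\|_y^2\le1$. Then for every $v\in\mathbb R^m$,*

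$$
\|v\|_y\le4\sqrt n\,V_y(v),\qquad\text{where}\quad
V_y(v)=\sum w\,\frac{\big||v_j|-|v_i|\big|}{\ell}+\sum_l\nu_l|v_l-v_{l-1}|.
$$

**Proof.** By the Cauchy–Schwarz inequality,

$$
\sum\frac{|\delta_i|+|\delta_j|}{\ell}\le\sqrt{2n}\,\|\delta\|_y\le\frac14. \tag{6}
$$

Form a network on $\{0,\dots,m+1\}$ in which each arc takes an amount $a^-$ from its left end and delivers an amount $a^+$ to its right end. Each $e=(i,j)$ is an arc, with

$$
a^-=\frac w\ell\Big(1+\frac{\delta_i}\ell\Big),\qquad a^+=\frac w\ell\Big(1-\frac{\delta_j}\ell\Big).
$$

Both amounts lie between $\frac34w/\ell$ and $\frac54w/\ell$. There is a further arc $(l-1,l)$ for each $l$, with $a^-=a^+=\nu_l$. The equation $\mu_q=\nu_{q+1}-\nu_q$ says that inflow equals outflow at $q$, for $1\le q\le m$.

Let $\gamma_q$ be the product of $(1+|\delta_i|/\ell)/(1-|\delta_j|/\ell)$ over all $e=(i,j)$ with $j\le q$. By (6), $1\le\gamma_q\le4/3$. By construction, $\gamma_ja^+\ge\gamma_ia^-$ on every arc $(i,j)$ of the network.

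Fix $e$, an endpoint $k$ of $e$, and a level $0\le t<|v_k|$. Let $A=\{q\ge k:|v_q|>t\}$, a subset of $\{1,\dots,m\}$. Multiply the balance equation at $q$ by $\gamma_q$, sum over $A$, and discard the arcs with both ends in $A$. This gives

$$
\sum_{\text{arcs entering }A}a^+\le\frac43\sum_{\text{arcs leaving }A}a^-.
$$

Every arc ending at $k$ enters $A$. So the left side is at least the flow through $k$, which is at least $\frac34w_e/\ell_e$. An arc $(i,j)$ leaving $A$ has $|v_j|\le t<|v_i|$. Integrating over $t$ therefore yields

$$
w_e|v_k|/\ell_e\le\tfrac{20}{9}V_y(v).
$$

Since $w_e\ge1$, it follows that $w_ev_k^2/\ell_e^2\le5V_y(v)^2$. Sum over the at most $2n$ pairs $(e,k)$. □

Let $y^*$ be a maximizer of $\phi$, with multipliers $\nu^*_l$, and write $\|\cdot\|_*=\|\cdot\|_{y^*}$. For $y\in\Omega$ put $r_e=\ell_e(y)/\ell_e(y^*)-1$ and $\Lambda(y)=\sum_l\nu_l^*p_l(y)\ge0$. By (4) at $y^*$,

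$$
\Lambda(y)=-\sum wr,\qquad G(y)=\Lambda(y)+\sum w\,[r-\ln(1+r)]. \tag{7}
$$

We write $r^-=\max(-r,0)$, and note that $r-\ln(1+r)\ge(r^-)^2/2$.

**Lemma 2** *For every $y\in\Omega$, $\ \|y-y^*\|_*\le12n\sqrt{G(y)}$. In particular, the maximizer is unique.*

**Proof.** Lemma 1 applies at $y^*$, where $\delta=0$. Since $\nu_l^*p_l(y^*)=0$, (7) gives

$$
V_{y^*}(y-y^*)\le\sum w|r|+\Lambda(y)=2\sum wr^-\le2\sqrt{2nG(y)}.\qquad\square
$$

## 4 Convergence

The function that decreases along the iteration is

$$
E(y)=G(y)+\sum w\Big(\frac{\tau^2}{8}-\frac{\sigma^3}{6}\Big).
$$

Adding inequalities from neighboring steps to obtain a descent estimate is a standard device for first order methods (Drori and Teboulle, 2014). Lyapunov functions have also been used locally for gradient descent at its critical steplength (MacDonald and Vidal, 2026). What is particular here is that the estimate can be made one interval at a time, so that its constants do not depend on the data.

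**Lemma 3** *If $y$ is moderate, then $\frac37G(y)\le E(y)\le1.61\,G(y)$. If in addition some $\sigma_e$ equals $-1/3$ or $1/2$, then $E(y)>0.0163$.*

**Proof.** The point $y+\frac35\delta$ lies in $\Omega$. Comparing its loglikelihood with the maximum and using (5),

$$
G(y)\ge\sum w\ln(1+0.6\sigma)\ge\sum w\,[\omega(\sigma)+0.3\tau^2], \tag{8}
$$

where $\omega(\sigma)=\ln(1+0.6\sigma)-0.6\sigma+0.3\sigma^2$. For $x\ge-1/5$ we have $\ln(1+x)\ge x-x^2/2+x^3/3-5x^4/16$. Hence on $[-1/3,1/2]$,

$$
\omega(\sigma)\ge\sigma^2u(\sigma),\qquad u(\sigma)=0.12+0.072\sigma-0.0405\sigma^2.
$$

The functions $u(\sigma)$ and $u(\sigma)-\sigma/6$ are concave. Evaluating them at the two endpoints gives

$$
\omega(\sigma)\ge0.0915\,\sigma^2,\qquad \chi(\sigma):=\omega(\sigma)-\sigma^3/6\ge\sigma^2/16.
$$

The first bound shows that $-\sigma^3/6\le\sigma^2/18\le0.61\,\omega(\sigma)$. Also $1/8\le0.61\times0.3$. So (8) gives $E\le1.61\,G$.

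The second bound and (8) give $E\ge\sum w\chi(\sigma)\ge\frac1{16}\sum w\sigma^2$. Thus $G\le E+\frac1{12}\sum w\sigma^2\le\frac73E$.

Finally, $E\ge\chi(\sigma_e)$ for each $e$, and

$$
\chi(-\tfrac13)\ge\tfrac19\big(0.0915+\tfrac1{18}\big)>0.0163,\qquad
\chi(\tfrac12)=\ln1.3-0.225-\tfrac1{48}>0.0165.\qquad\square
$$

In the next two lemmas $y'=T(y)$ and $y''=T(y')$. Primed quantities belong to the step from $y'$ to $y''$, and

$$
b=1+\sigma=\ell'/\ell,\qquad Q=\sum w\,\big[\sigma^4+(\sigma+\sigma')^2+\tau^2+\tau'^2\big].
$$

**Lemma 4** *If $y$ and $y'$ are moderate, then $E(y)-E(y')\ge Q/200$.*

**Proof.** We test each projection against the remaining point of the triple $y,y',y''$. Note that $\delta_i\delta_i'+\delta_j\delta_j'=\frac12\ell\ell'(\sigma\sigma'+\tau\tau')$. Inequality (3) at $y$, with $z=y''$, reads

$$
\langle\mu,\delta'\rangle=\sum w\Big[b\sigma'-\frac b2(\sigma\sigma'+\tau\tau')\Big]\le0. \tag{9}
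$$

Inequality (3) at $y'$, with $z=y$, reads

$$
-\langle\mu',\delta+\delta'\rangle=\sum w\Big[-\frac\sigma b-\sigma'+\frac{\sigma\sigma'+\tau\tau'}{2b}+\frac{\sigma'^2+\tau'^2}{2}\Big]\le0. \tag{10}
$$

We have $G(y)-G(y')=\sum w\ln b$. Add the nonpositive sums (9) and (10) to $E(y)-E(y')$. With $\kappa=(b-1/b)/2$, the result is

$$
\begin{aligned}
E(y)-E(y')\ge{}&\sum w\Big[\ln b-\frac\sigma b-\frac{\sigma^3}6+(1-\kappa)\sigma\sigma'+\frac{\sigma'^2}2+\frac{\sigma'^3}6\Big]\\
&+\sum w\Big[\frac{\tau^2}8+\frac{3\tau'^2}8-\kappa\tau\tau'\Big].
\end{aligned}
$$

By inequality (16) of the appendix, the first bracket is at least $[\sigma^4+(\sigma+\sigma')^2]/45$. The second is at least $(\tau^2+\tau'^2)/200$, because $|\kappa|\le5/12<2\sqrt{0.12\times0.37}$. □

The next lemma is needed only for the rate.

**Lemma 5** *There is an absolute constant $C_0$ such that, if $y$ and $y'$ are moderate and $G(y')\le1/25$, then $G(y')\le C_0n^2Q$.*

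**Proof.** We write $\lesssim$ for an inequality up to an absolute factor. By (7), each ratio $\ell_e(y')/\ell_e(y^*)$ lies in $[1/2,3/2]$, so the norms $\|\cdot\|_{y'}$ and $\|\cdot\|_*$ agree within a factor $2$. Since $|\sigma'|\le|\sigma|+|\sigma+\sigma'|$ and $|\sigma+\sigma'|\le1$, we also have $\sum w\sigma'^4\lesssim Q$. Put $N=\|\delta'\|_{y'}$ and $z=(y'+y'')/2$.

We first bound $G(z)$. From the expression in (9) and the Cauchy–Schwarz inequality,

$$
\langle\mu'-\mu,\delta'\rangle=\frac12\sum w\big[\sigma'(\sigma^2-\sigma-\sigma')+\tau'(b\tau-\tau')\big]\lesssim N\sqrt Q. \tag{11}
$$

For any displacement $v$,

$$
\Big\langle g(z)-\frac{g+g'}2,v\Big\rangle=\sum w\Big[\frac{\sigma'^2}{4+2\sigma'}-\frac{\sigma+\sigma'}2\Big]\frac{v_j-v_i}{\ell'},
$$

$$
\langle D\delta+D'\delta',v\rangle=\frac12\sum w\Big[(\sigma+\sigma'+\sigma^2)\frac{v_j-v_i}{\ell'}+(b\tau+\tau')\frac{v_j+v_i}{\ell'}\Big].
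$$

Hence $|\langle g(z)-\frac12(\mu+\mu'),v\rangle|\lesssim\sqrt Q\,\|v\|_*$. Moreover, (3) gives

$$
\langle\mu,y^*-z\rangle\le-\tfrac12\langle\mu,\delta'\rangle,\qquad
\langle\mu',y^*-z\rangle\le\tfrac12\langle\mu',\delta'\rangle.
$$

By concavity, (11) and Lemma 2,

$$
G(z)\le\langle g(z),y^*-z\rangle\lesssim N\sqrt Q+n\sqrt{Q\,G(z)},
$$

and therefore

$$
G(z)\lesssim N\sqrt Q+n^2Q. \tag{12}
$$

Next we show that $N^2\lesssim n^2Q$. Since $\big||\delta'_j|-|\delta'_i|\big|\le\ell'|\tau'|$ and $\Lambda(y')+\Lambda(y'')=2\Lambda(z)\le2G(z)$, we have $V_{y^*}(\delta')\lesssim\sqrt{nQ}+G(z)$. Lemma 1 at $y^*$ and (12) give

$$
N\lesssim n\sqrt Q+N\sqrt{nQ}+n^{5/2}Q.
$$

Suppose $n^3Q\le c_0$, where $c_0$ is a sufficiently small absolute constant. Then the middle term can be absorbed on the left, the last term is at most the first, and $N^2\lesssim n^2Q$. If instead $n^3Q>c_0$, then

$$
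N^2\le\Big(n\sum w\sigma'^4\Big)^{1/2}+Q\lesssim\sqrt{nQ}+Q\lesssim n^2Q.
$$

Finally,

$$
G(y')-G(z)=\sum w\ln(1+\sigma'/2)\le\tfrac12\langle g',\delta'\rangle=\tfrac12\big(\langle\mu',\delta'\rangle+N^2\big).
$$

By (9) and (11), $\langle\mu',\delta'\rangle\lesssim N\sqrt Q$. Together with (12) and the bound on $N$, this proves the lemma. □

The first theorem places no condition on the distance from $y^*$.

**Theorem 6** *Suppose that all the iterates (2) lie in $\Omega$. They converge to $y^*$ if and only if, for all sufficiently large $k$,*

$$
\frac23\le\frac{\ell_e(y^{(k+1)})}{\ell_e(y^{(k)})}\le\frac32\qquad\text{for every }e.
$$

**Proof.** Necessity holds because every $\ell_e(y^*)$ is positive. Conversely, by Lemmas 3 and 4, $E(y^{(k)})$ is eventually nonnegative and nonincreasing, and the corresponding values of $Q$ are summable. So all $\sigma_e$ and $\tau_e$ tend to $0$, and hence $y^{(k+1)}-y^{(k)}\to0$. By Lemma 3, $G(y^{(k)})$ is bounded, so the iterates stay in a compact subset of $\Omega$. Every limit point is a fixed point of $T$, and equals $y^*$ by Lemma 2. □

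We come to the main result.

**Theorem 7** *There is an absolute constant $c>0$ with the following property. Let $\phi$ be any function of the form (1), and let $y^{(0)}\in S$ satisfy $G(y^{(0)})\le1/100$. Then all the undamped iterates (2) lie in $\Omega$ and are moderate, and for every $k\ge0$,*

$$
G(y^{(k)})\le4e^{-ck/n^2}G(y^{(0)}).
$$

*Consequently $y^{(k)}\to y^*$ geometrically.*

**Proof.** For $0\le t\le1$ let $y^{(k)}(t)$ be the iterates started at $y^*+t(y^{(0)}-y^*)$. By concavity, $G(y^{(0)}(t))\le1/100$. We show by induction on $k\ge0$ that $y^{(k)}(t)$ is moderate for every $t$.

Assume this for all smaller indices. Then $y^{(k)}(t)$ lies in $\Omega$ and is continuous in $t$. Its stretches $\sigma_e$ are continuous in $t$ and vanish at $t=0$. If the assertion failed, there would be a first $t$ at which some $\sigma_e$ equals $-1/3$ or $1/2$. For this $t$ the point $y^{(k)}(t)$ is still moderate, so Lemmas 3 and 4 give

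$$
0.0163<E(y^{(k)}(t))\le E(y^{(0)}(t))\le1.61\,G(y^{(0)}(t))\le0.0161.
$$

This contradiction completes the induction.

Now take $t=1$ and write $E_k=E(y^{(k)})$. Since $G(y^{(k)})\le\frac73E_0<1/25$, Lemma 5 applies at every step. With Lemmas 3 and 4 it gives

$$
E_{k+1}\le322\,C_0n^2(E_k-E_{k+1}).
$$

Hence $E_{k+1}\le e^{-c/n^2}E_k$ with $c=\ln\big(1+1/(322C_0)\big)$. The stated bound follows from Lemma 3, because $\frac73\times1.61<4$. Lemma 2 gives the convergence of the iterates. □

When $\phi$ is fully reduced and $y^*$ is interior, the projection is inactive near $y^*$. Theorem 7 then contains the local convergence theorem of Aragón and Eberly. Also, $T$ is unchanged when all weights are divided by the smallest weight $w_{\min}$. So for grouped data the theorem holds whenever $G(y^{(0)})\le w_{\min}/100$, with $n/w_{\min}$ in place of $n$.

Two examples show how far Theorem 7 could be improved.

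**EXAMPLE 1.** Let $n=2W+1$ and

$$
\phi(y)=W\ln y_1+\ln(y_2-y_1)+W\ln(1-y_2).
$$

Start at $y=\big(\frac{1-\ell}2,\frac{1+\ell}2\big)$ with $\ell=x/n$. The maximum is at $x=1$, and for fixed $x>0$,

$$
G(y)\to h(x):=x-1-\ln x\qquad(n\to\infty).
$$

The step preserves the symmetry. Before projection it replaces $x$ by

$$
x\Big[1-\frac{2(x-1)(1-\ell)}{2(n-1)\ell^2+(1-\ell)^2}\Big], \tag{13}
$$

which tends to $x(3-2x)$.

If $x>3/2$ and $n$ is large, (13) is negative. The projection then makes $y_1=y_2$, and the iterate leaves $\Omega$. Thus $1/100$ cannot be replaced by any number greater than $h(3/2)=\frac12-\ln\frac32=0.0945\ldots$

If $x=1+a$ with $0<a<1/2$, the limit of (13) is $1-a-2a^2$, and $h(1-a-2a^2)>h(1-a)>h(1+a)$. So for large $n$ the first step lowers the likelihood, however small $a$ is. Theorem 7 therefore cannot be proved with $G$ in the role of $E$.

If the step is multiplied by $\alpha$, the derivative of the map at $x=1$ is $1-2\alpha n/(n+1)$. For any fixed $\alpha>1$ this is less than $-1$ when $n$ is large. So the unit step is the longest fixed step for which the theorem can hold.

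**EXAMPLE 2.** Let $n\ge3$, $m=n-1$ and $\phi(y)=\sum_{l=1}^n\ln(y_l-y_{l-1})$. Then $y_l^*=l/n$, and the derivative of $T$ at $y^*$ sends $v_l$ to $(v_{l-1}+v_{l+1})/2$. Take $y_l^{(0)}=l/n+\eta\sin(\pi l/n)$. For each $k$, the ratio $G(y^{(k)})/G(y^{(0)})$ tends to $\cos^{2k}(\pi/n)$ as $\eta\to0$. This is the classical rate of Jacobi's method on a path, and it shows that the order $n^2$ in Theorem 7 cannot be lowered.

We have not determined the best constant between $0.01$ and $0.0945\ldots$, nor whether every sequence (2) that stays in $\Omega$ must converge.

## 5 Damped Convex Minorant Algorithm

The hypothesis of Theorem 7 can be certified without knowing $y^*$. Put

$$
d_l(y)=\sum_{e:\ i<l\le j}\frac{w_e}{\ell_e(y)},\qquad\Gamma(y)=\max_ld_l(y)-n.
$$

This is the usual stopping statistic for mixture likelihoods (Lindsay, 1983). Since $\langle g(y),z-y\rangle=\sum_lp_l(z)d_l(y)-n$ for $z\in S$, concavity gives $G(y)\le\Gamma(y)$, and optimality gives $d_l(y^*)\le n$ for all $l$.

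For points that do not yet pass this test we use a steplength of the kind familiar for self-concordant functions (Nesterov and Nemirovskii, 1994; Tran-Dinh, Kyrillidis and Cevher, 2015), namely

$$
\alpha(y)=\frac1{2+s},\qquad s=\max_e\sigma_e^-.
$$

The damped algorithm is

$$
y^{(k+1)}=y^{(k)}+\alpha_k\big(T(y^{(k)})-y^{(k)}\big), \tag{14}
$$

where $\alpha_k=\alpha(y^{(k)})$ before the first index at which $\Gamma(y^{(k)})\le1/100$, and $\alpha_k=1$ from that index on. It never evaluates $\phi$, and each iteration takes $O(n)$ arithmetic operations.

**Lemma 8** *For every $y\in\Omega$, the point $y+\alpha(y)\delta$ lies in $\Omega$, and*

$$
\phi(y+\alpha(y)\delta)-\phi(y)\ge\min\Big\{\frac1{320n},\ \frac{G(y)}{3380n^2}\Big\}.
$$

**Proof.** Put $P=\langle g,\delta\rangle$, so that $P\ge\|\delta\|_y^2$ by (5). We first show that

$$
P\ge P_0:=\min\Big\{\frac1{64n},\ \frac{G(y)}{676n^2}\Big\}. \tag{15}
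$$

We may assume $P\le1/(64n)$, so that Lemma 1 applies at $y$. Let

$$
v=y^*-y,\qquad\rho_e=\frac{\ell_e(y^*)}{\ell_e(y)}-1,\qquad K=\langle g,v\rangle=\sum w\rho,\qquad L=\sum_l\nu_lp_l(y^*)\ge0.
$$

Then $K-G(y)=\sum w[\rho-\ln(1+\rho)]\ge\frac12\sum w(\rho^-)^2$. Hence $K\ge G(y)$ and

$$
\sum w|\rho|=K+2\sum w\rho^-\le K+3\sqrt{nK}.
$$

By (4), $\sum_l\nu_lp_l(y)=\langle\mu,\delta\rangle\le P$ and $\langle\mu,v\rangle\le P-L$. Thus $V_y(v)\le K+L+P+3\sqrt{nK}$. Since $K=\langle\mu,v\rangle+\langle D\delta,v\rangle$, Lemma 1 gives

$$
K+L\le P+\sqrt P\,\|v\|_y\le P+4\sqrt{nP}\,\big(K+L+P+3\sqrt{nK}\big).
$$

As $4\sqrt{nP}\le1/2$, we obtain $K\le3P+24n\sqrt{PK}$. Therefore $K\le676n^2P$, which proves (15).

For $0<\alpha\le\alpha(y)$ we have $1+\alpha\sigma_e\ge1-\alpha s\ge2\alpha>0$, so $y+\alpha\delta\in\Omega$. By (5), $\sum w\sigma^2\le2P$. Hence

$$
\phi(y+\alpha\delta)-\phi(y)\ge\alpha P-\frac{\alpha^2\sum w\sigma^2}{2(1-\alpha s)}\ge\frac{\alpha P}2.
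$$

Since $s^2\le2P$, the gain at $\alpha=\alpha(y)$ is at least $P/(4+2\sqrt{2P})$. This expression increases with $P$, and $P_0\le1/64$, so it is at least $P_0/5$. □

**Theorem 9** *There is an absolute constant $C$ such that, for every $\phi$ of the form (1) and every $y^{(0)}\in\Omega$, the iterates (14) lie in $\Omega$ and converge to $y^*$. At most*

$$
C\big[nG(y^{(0)})+n^2\ln(2n)\big]
$$

*steps are damped. For $0<\varepsilon\le1$, we have $G(y^{(k)})\le\varepsilon$ whenever*

$$
k\ge C\big[nG(y^{(0)})+n^2\ln(2n/\varepsilon)\big].
$$

*For $y_l^{(0)}=l/(m+1)$, the last bound is $O(n^2\ln(2n/\varepsilon))$.*

**Proof.** By Lemma 8, a damped step lowers $G$ by at least $1/(320n)$ while $G>11n$. Afterwards it multiplies $G$ by at most $1-1/(3520n^2)$. So within the stated number of steps either damping has ended or $2G\le(101n)^{-2}$.

In the latter case (7) gives $r_e^-\le1/(101n)$ for all $e$, and then

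$$
d_l(y)\le\frac{d_l(y^*)}{1-1/(101n)}\le n+\frac1{100}.
$$

So damping ends in this case too. When it ends, $G\le\Gamma\le1/100$, and Theorem 7 applies to all later iterates.

For the uniform initial value, $G(y^{(0)})\le-\phi(y^{(0)})\le n\ln(m+1)$, and $m\le2n$. □

The same estimate covers a conventional line search. Suppose that at every step $\alpha$ is halved, starting from $1$, until $\phi(y+\alpha\delta)-\phi(y)\ge\beta\alpha P$, for a fixed $0<\beta\le1/2$. By the proof of Lemma 8, the accepted steplength is at least $\alpha(y)/2$, and the gain is at least $\beta$ times the bound in that lemma. The iteration count of Theorem 9 for accuracy $\varepsilon$ therefore holds for this rule too, with $C$ depending only on $\beta$.

## 6 Appendix

Let $\sigma,t\in[-1/3,1/2]$, $b=1+\sigma$ and $\kappa=(b-1/b)/2$. We prove that

$$
f(t):=\ln b-\frac\sigma b-\frac{\sigma^3}6+(1-\kappa)\sigma t+\frac{t^2}2+\frac{t^3}6\ \ge\ \frac{\sigma^4+(\sigma+t)^2}{45}. \tag{16}
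$$

Put $t_0=-\sigma+\sigma^2/2\ge-3/8$ and $x=t-t_0$. Since $f$ is a cubic in $t$,

$$
f(t)=f(t_0)+f'(t_0)x+\frac{3+2t_0+t}{6}\,x^2,\qquad\text{and}\qquad\frac{3+2t_0+t}6\ge\frac{23}{72}.
$$

We use the identities

$$
(1-\kappa)\sigma=-t_0-\frac{\sigma^2}{2b},\qquad
\ln b=\sigma-\frac{\sigma^2}2+\frac{\sigma^3}3-\sigma^4\int_0^1\frac{u^3\,du}{1+\sigma u}.
$$

On substitution, all terms of degree less than four cancel, leaving

$$
f'(t_0)=-\frac{\sigma^4(3-\sigma)}{8b},\qquad
f(t_0)=\sigma^4\Big[\frac{1-\sigma}8+\frac{\sigma^2}{48}-\frac\sigma b\int_0^1\frac{u^3(1-u)}{1+\sigma u}\,du\Big].
$$

For $\sigma\le0$ the last bracket is at least $1/8$. For $0\le\sigma\le1/2$ it is at least $\frac1{16}-\frac13\cdot\frac1{20}=\frac{11}{240}$.

The factor $\sigma^2(3-\sigma)/(8b)$ is at most $5/72$ for $\sigma\le0$ and at most $3/32$ for $\sigma\ge0$. Hence

$$
|f'(t_0)x|\le\frac{\sigma^2|x|}{10}\le\frac{\sigma^4}{80}+\frac{x^2}5.
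$$

Combining these bounds gives $f(t)\ge\sigma^4/30+x^2/9$. Since $\sigma+t=x+\sigma^2/2$, we have $\sigma^4+(\sigma+t)^2\le\frac32\sigma^4+2x^2$, and (16) follows. □
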